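\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{booktabs}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Sharp Bounds for Minimax Classifiers with Many Classes and No Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When misclassification costs are only known to lie in a finite set of cost matrices, it is natural to minimize the largest total cost. Wang and Tang showed that, for two classes and a convex Pareto front, this problem reduces to sub-problems with at most two cost matrices. We remove both restrictions and determine the exact price. Let $K$ be the number of classes and $d=K(K-1)$. Under convexity, sub-problems with $d$ matrices give the optimum, while smaller ones give no finite approximation factor. For an arbitrary hypothesis space, a single sub-problem with $d$ matrices, selected without looking at the data, gives the optimum within a factor $\sqrt d$. This factor cannot be improved, even by solving all such sub-problems. For two classes and sub-problems with $r$ matrices, the best factor is exactly $1/\cos(\pi/(2r))$, so the pairwise framework has worst-case factor $\sqrt2$. For all $r\ge d$, the best factor lies between $1/\mu$ and $1/\mu^2$, where $\mu$ is the optimal coherence of $r+1$ nonnegative unit vectors in $\R^d$.
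\end{abstract}

\section{Introduction}
A diagnostic system that confuses two mild diseases does less harm than one that overlooks a serious disease. Cost-sensitive learning records such differences in a cost matrix and minimizes the total cost \cite{Elkan}. Often there are several plausible matrices, because experts disagree or because the system is used at several sites. One may then ask for the \emph{minimax classifier}, whose largest total cost over these matrices is as small as possible.

Wang and Tang \cite{WangTang} proved that the minimax classifier is optimal for one of the matrices or minimax for a pair of them. It can therefore be found by solving small sub-problems and keeping the best solution. Their result has two restrictions. It concerns two classes, and they left the multi-class case open. It also needs a convex Pareto front. Convexity can be enforced by randomizing over classifiers, but random decisions are not always acceptable, and the front of deterministic classifiers on a dataset is just a finite set of points.

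The aim of this paper is to find out what small sub-problems achieve without these restrictions. Let $d$ be the number of types of errors, so that $d=K(K-1)$ for general costs on $K$ classes. Let $\rho(d,r)$ be the worst-case ratio between the cost of the best classifier obtained from sub-problems with $r$ matrices and the true minimax cost, with no convexity assumption. Our main result is that
\[
\rho(d,d)=\sqrt d,\qquad \rho(2,r)=\frac{1}{\cos(\pi/(2r))},
\]
and that $\rho(d,r)=\infty$ for $r<d$. The best guarantee for $d$ matrices that we know from earlier work is the factor $d$, and for two classes only the order $1+\Theta(r^{-2})$ of the related covering problem was available. For every other pair $(d,r)$ we determine $\log\rho(d,r)$ within a factor of two in terms of spherical codes. We also show that a polynomial number of matrices improves on $\sqrt d$ by at most a constant factor. Under convexity, $d$ matrices give the exact optimum, which for $K=2$ is the result of \cite{WangTang}.

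Section II fixes notation and reviews related work. Section III contains the analysis and the resulting framework. Section IV gives examples, and Section V concludes.

\section{Preliminaries and Related Works}
We first set up the multi-class problem. We then review exact reductions under convexity, and approximate reductions that do not need it.

\subsection{Preliminaries}
Let $S$ be a dataset with $K\ge2$ classes. Correct predictions are free. The $K(K-1)$ pairs consisting of a true class and a different predicted class are partitioned into $d\ge2$ nonempty \emph{error types}, and a cost matrix assigns one nonnegative cost to each type. General cost matrices have $d=K(K-1)$, and costs that depend only on the true class have $d=K$. Our results hold for every such partition. We identify a cost matrix with a vector $c\in\R^d_+$.

The \emph{error vector} $z(h)\in\R^d_+$ of a classifier $h$ lists its numbers of errors of each type on $S$, in expectation if $h$ is randomized. Its total cost is $c\cdot z(h)$. A hypothesis space $\mathcal H$ enters only through
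\[
Z=\{z(h):h\in\mathcal H\},
\]
which we assume to be nonempty and compact. For deterministic classifiers $Z$ is finite. We say that the Pareto front is \emph{convex} if $Z+\R^d_+$ is convex.

Every nonempty finite set of nonnegative integer vectors is the set $Z$ of some dataset and some space of deterministic classifiers. Indeed, for each type $l$, pick a pair $(a,b)$ of that type and reserve a large block of instances of class $a$, all instances having distinct features. The classifier for $z$ predicts $b$ on $z_l$ instances of that block and is correct on the rest of it.

We write $e_1,\dots,e_d$ for the coordinate vectors and $\one$ for their sum. Superscripts $i,j$ index vectors, and subscripts $l$ index coordinates.

\subsection{Exact Reductions under Convexity}
Theorem 1 and Corollary 1 of \cite{WangTang} treat $d=2$. Their proof uses the fact that each total cost is unimodal along a convex front. In higher dimension the natural tool is Helly's theorem: if finitely many convex sets in $\R^m$ have no common point, then some $m+1$ or fewer of them have none. Results of this kind are classical in optimization, where ties are usually broken lexicographically \cite{Amenta}. For example, Anderson and Zachary \cite[Lemma 3]{AZ} show that $d+1$ scenarios determine a quasiconvex minimax problem in $\R^d$ with unique solutions. Theorem \ref{thm:convex} below is a small refinement of this standard argument. The main contribution of this paper is the nonconvex case.

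\subsection{Approximate Reductions}
Let $U\subset\R^d_+$ be a nonempty finite set of cost matrices. For nonempty $W\subseteq U$ put
\[
L_W(z)=\max_{c\in W}c\cdot z .
\]
We call $W$ an \emph{$\alpha$-cover} of $U$ if $L_U(z)\le\alpha L_W(z)$ for all $z\in\R^d_+$. Scenario reduction in robust optimization computes guarantees of this kind for a given input \cite{GK,FGK}.

Worst-case bounds on covers have been studied in databases, under the name of regret-minimizing sets. Nanongkai et al.\ \cite{Nanongkai} give covers of every size $r\ge d$, with factor $d$ at $r=d$. They also use a quarter circle to show that $\alpha-1=\Omega(r^{-2})$ may be necessary in the plane. For fixed $d$, the optimal order of $\alpha-1$ is $r^{-2/(d-1)}$; see \cite{Agarwal,Cao,Xie}.

Convex geometry gives better factors than $d$ at the expense of more matrices. John's theorem \cite{John} gives a $\sqrt d$-cover of size $d(d+1)/2$. The closest result to ours is due to Barvinok \cite[Lemma 3.1]{Barvinok}, who combines John's theorem with spectral sparsification \cite{BSS} and obtains a $3\sqrt d$-cover of size $4d$. With size $\kappa d$, that argument gives the factor $\sqrt d\,(\sqrt\kappa+1)/(\sqrt\kappa-1)$, which diverges as $\kappa\to1$. These two results also apply to vectors of arbitrary sign. We use nonnegativity to obtain size $d$ and factor $\sqrt d$ together.

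Several of our tools are borrowed. Lemma \ref{lem:sqrt} uses the optimality condition of John and of Kiefer and Wolfowitz \cite{KW} for axis-aligned ellipsoids, which were used for polymatroids in \cite{GHIM}. The square-root map in Lemma \ref{lem:sym} is familiar from the theory of Banach lattices \cite{OS}. Low-rank matrices close to the identity have been compared with spherical codes in \cite{BukhCox} and, for rank two, in \cite{Bhattacharjee}. Interval covers and hitting sets are established algorithmic tools for regret-minimizing sets \cite{Cao,Agarwal}.

\section{Minimax Classifier from Small Sub-Problems}
\subsection{Problem Formulation}
An \emph{instance} is a triple $(S,\mathcal H,U)$. The \emph{sub-problem} for a nonempty $W\subseteq U$ is
\[
v(W)=\min_{z\in Z}L_W(z),
\]
and $Z(W)$ denotes its set of minimizers. These are the error vectors of the minimax classifiers for $W$. The learning target is the case $W=U$.

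Suppose that we solve all sub-problems with $r$ matrices and keep the solution that is best for $U$. The worst-case factor of this procedure is
\begin{equation}\label{eq:rho}
\rho(d,r)=\sup\ \min_{\substack{W\subseteq U\\ |W|=r}}\ \min_{z\in Z(W)}\frac{L_U(z)}{v(U)},
\end{equation}
where the supremum is over instances with $d$ error types, $|U|\ge r$ and $v(U)>0$. Ties are resolved in the most favorable way, so a lower bound on $\rho$ applies to every tie-breaking rule.

Our upper bounds have a stronger form than \eqref{eq:rho} requires. If $W$ is an $\alpha$-cover, then every $z\in Z(W)$ satisfies
\begin{equation}\label{eq:cover}
L_U(z)\le\alpha L_W(z)=\alpha v(W)\le\alpha v(U).
\end{equation}
Adding matrices of $U$ to a cover preserves it. Hence, if every $U$ has an $\alpha$-cover of size at most $r$, then $\rho(d,r)\le\alpha$. In that case one sub-problem suffices, it depends on $U$ alone, and any of its solutions may be used.

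\subsection{Problem Analysis}
We begin with convex fronts. Let $\prec$ be the lexicographic order, and let $z_W$ be the point of $Z$ that minimizes $(L_W(z),z)\in\R^{d+1}$ in this order. It exists by compactness and belongs to $Z(W)$.

\begin{theorem}\label{thm:convex}
If the Pareto front is convex, there is $W\subseteq U$ with $|W|\le d$, $v(W)=v(U)$ and $z_W=z_U$.
\end{theorem}
\begin{proof}
Let $Z^+=Z+\R^d_+$. Every entry of $(L_W(z),z)$ is nondecreasing in $z$, so $z_W$ is also the lexicographic minimizer over $Z^+$. For $c\in U$, the set
\[
B_c=\{z\in Z^+:(c\cdot z,z)\prec(v(U),z_U)\}
\]
is convex. A point $z\in Z^+$ lies in $\bigcap_{c\in W}B_c$ exactly when $(L_W(z),z)\prec(v(U),z_U)$. In particular, $\bigcap_{c\in U}B_c$ is empty.

Project these sets orthogonally onto $\one^\perp$. Suppose that the projections have a common point, and choose a point of each $B_c$ over it. The chosen points differ by multiples of $\one$, so one of them is coordinatewise smallest. Since costs are nonnegative, it lies in every $B_c$, a contradiction.

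Helly's theorem in dimension $d-1$ now gives $W$ with $|W|\le d$ and $\bigcap_{c\in W}B_c=\emptyset$. Therefore
\begin{align*}
(v(U),z_U)&\preceq(v(W),z_W)\\
&\preceq(L_W(z_U),z_U)\preceq(v(U),z_U),
\end{align*}
and equality holds throughout.
\end{proof}

From now on the hypothesis space is arbitrary. The first lemma shows that $d$ matrices remain useful. The idea is to apply Carath\'eodory's theorem to the \emph{squared} costs.

\begin{lemma}\label{lem:sqrt}
Every $U$ has a $\sqrt d$-cover of size at most $d$.
\end{lemma}
\begin{proof}
The case $U=\{0\}$ is trivial. Otherwise, delete the coordinates on which all of $U$ vanishes, and let $m\le d$ coordinates remain. For a probability vector $\lambda$ on $U$, put $s_l=\sum_{c}\lambda_c c_l^2$. Choose $\lambda$ to maximize $\prod_l s_l$. The uniform vector gives a positive product, so all $s_l$ are positive.

Moving $\lambda$ toward the point mass at $c$ cannot increase $\sum_l\log s_l$. Taking the derivative gives
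\begin{equation}\label{eq:kw}
\sum_l \frac{c_l^2}{s_l}\le m\qquad\text{for all }c\in U.
\end{equation}
The $\lambda$-average of the left side is $m$, so equality holds whenever $\lambda_c>0$. Thus $s$ is a convex combination of vectors $(c_1^2,\dots,c_m^2)$ that lie in an affine space of dimension $m-1$. By Carath\'eodory's theorem, at most $m$ of them suffice. We may therefore assume, without changing $s$, that the support $W$ of $\lambda$ has size at most $m$.

For $c\in U$ and $z\ge0$, the Cauchy--Schwarz inequality and \eqref{eq:kw} give
\begin{align*}
(c\cdot z)^2&\le m\sum_l s_lz_l^2
= m\sum_{w\in W}\lambda_w\sum_l (w_lz_l)^2\\
&\le m\sum_{w\in W}\lambda_w(w\cdot z)^2\le d\,L_W(z)^2 .
\end{align*}
The second inequality holds because all $w_lz_l$ are nonnegative.
\end{proof}

To treat larger sub-problems, define
\[
\mu(d,r)=\min_{u^0,\dots,u^r}\ \max_{i\ne j}\ u^i\cdot u^j ,
\]
where the minimum is over $r+1$ Euclidean unit vectors in $\R^d_+$. This is the optimal coherence of a spherical code in the nonnegative orthant. For $r\ge d$ we have $0<\mu(d,r)<1$, since the vectors can be distinct but cannot be pairwise orthogonal. Among $r+1$ points of a quarter circle, two are at angle at most $\pi/(2r)$, and equally spaced points attain this. Hence
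\begin{equation}\label{eq:mu2}
\mu(2,r)=\cos\frac{\pi}{2r}.
\end{equation}

The next lemma turns any list of cost matrices and error vectors into such a code.

\begin{lemma}\label{lem:sym}
Let $c^i,z^i\in\R^d_+$ satisfy $c^i\cdot z^i=1$ for $i=0,\dots,r$. Then there are $i\ne j$ with
\[
(c^i\cdot z^j)(c^j\cdot z^i)\ge\mu(d,r)^2 .
\]
\end{lemma}
\begin{proof}
The vectors given by $u^i_l=\sqrt{c^i_lz^i_l}$ are nonnegative unit vectors. So for some $i\ne j$,
\begin{align*}
\mu(d,r)\le u^i\cdot u^j&=\sum_l\sqrt{c^i_lz^j_l}\,\sqrt{c^j_lz^i_l}\\
&\le\sqrt{(c^i\cdot z^j)(c^j\cdot z^i)},
\end{align*}
by the Cauchy--Schwarz inequality.
\end{proof}

We derive three covers from this. The third uses two standard facts.
\begin{itemize}
\item (Motzkin and Straus \cite{MS}.) In a finite simple graph with no clique of size $r+1$, two independent, identically distributed random vertices are adjacent with probability at most $1-1/r$.
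\item ($\epsilon$-nets \cite{BEHW}.) Consider a probability distribution on a finite set, a family of subsets of VC dimension at most $D$, and $0<\epsilon\le1/2$. Some set of $O((D/\epsilon)\log(1/\epsilon))$ points meets every member of the family of probability at least $\epsilon$.
\end{itemize}

\begin{lemma}\label{lem:covers}
Let $r\ge d$ and $\mu=\mu(d,r)$. Every $U$ has
\begin{enumerate}
\item a $\mu^{-2}$-cover of size at most $r$;
\item a $\mu^{-1}$-cover of size at most $r$, if $d=2$;
\item a $\mu^{-1}$-cover of size at most $A\,dr\log(2r)$, where $A$ is an absolute constant.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $U\ne\{0\}$. Call $(c,z)\in U\times\R^d_+$ \emph{tight} if $c\cdot z=L_U(z)=1$. By homogeneity, $W$ is an $\alpha$-cover exactly when $L_W(z)\ge1/\alpha$ for all tight pairs $(c,z)$.

\emph{Part 1.} Start with any tight pair $(c^0,z^0)$. As long as $\{c^0,\dots,c^{j-1}\}$ is not a $\mu^{-2}$-cover, add a tight pair $(c^j,z^j)$ with $c^i\cdot z^j<\mu^2$ for all $i<j$. Since also $c^j\cdot z^i\le1$, Lemma \ref{lem:sym} shows that we never reach $r+1$ pairs.

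\emph{Part 2.} Put $x(t)=(1-t,t)$ and, for $c\in U$,
\[
I_c=\{t\in[0,1]:c\cdot x(t)\ge\mu L_U(x(t))\}.
\]
Since $L_U$ is convex and continuous, each $I_c$ is a closed interval, possibly empty. Their union is $[0,1]$, and $W$ is a $\mu^{-1}$-cover whenever its intervals cover $[0,1]$.

Set $t_0=0$. Given $t_j$, select an interval containing $t_j$ whose right end $b_j$ is largest. Stop if $b_j=1$. Otherwise choose $t_{j+1}\in(b_j,1]$ so that no interval has its left end in $(b_j,t_{j+1}]$. Every interval containing $t_{j+1}$ then contains $[b_j,t_{j+1}]$. By induction, the intervals selected up to step $j$ cover $[0,b_j]$. It remains to show that we stop before $t_r$ is defined.

Suppose that $t_0,\dots,t_r$ are defined. No interval contains two of them, because $t_j>b_i$ for $j>i$. In particular $L_U(x(t_j))>0$, since otherwise $t_j$ would lie in every interval. So there is a tight pair $(c^j,z^j)$ in which $z^j$ is a positive multiple of $x(t_j)$. We have $t_i\in I_{c^i}$, and hence $t_j\notin I_{c^i}$ for $j\ne i$. Thus $c^i\cdot z^j<\mu$ for all $i\ne j$, contrary to Lemma \ref{lem:sym}.

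\emph{Part 3.} We need a subset of $U$ that meets all the sets $\{c\in U:c\cdot z\ge\mu\}$ with $z\ge0$ and $L_U(z)=1$. There are finitely many such sets $R_1,\dots,R_N$. For each $R_i$, choose a tight pair $(c^i,z^i)$ such that $z^i$ defines $R_i$. Note that $c^i\in R_i$.

Join $i$ and $j$ if $c^i\notin R_j$ and $c^j\notin R_i$. This graph has no loops, and by Lemma \ref{lem:sym} it has no clique of size $r+1$. Let $I,J$ be independent indices with any common distribution. They are not joined with probability at least $1/r$, so by symmetry
\[
\Pr(c^I\in R_J)\ge\frac1{2r}.
\]
Thus, for every distribution of $J$, some $c\in U$ has $\Pr(c\in R_J)\ge1/(2r)$. By von Neumann's minimax theorem, some distribution on $U$ gives every $R_j$ probability at least $1/(2r)$. The sets $R_j$ are cut out by halfspaces, so their VC dimension is at most $d+1$. An $\epsilon$-net with $\epsilon=1/(2r)$ is the required cover.
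\end{proof}

Conversely, every spherical code yields a hard instance. We use the code both as the set of cost matrices and as a set of error vectors. We then add one good classifier that is never selected.

\begin{lemma}\label{lem:lower}
Let $u^0,\dots,u^r\in\R^d_+$ be unit vectors with
\[
\gamma=u^0\cdot u^1=\max_{i\ne j}u^i\cdot u^j\in(0,1),
\]
and let $0<\beta<1/\gamma$. There is an instance with deterministic classifiers, $U=\{u^0,\dots,u^r\}$ and $v(U)>0$, such that
\begin{equation}\label{eq:bad}
L_U(z)>\beta v(U)\qquad\text{for all }z\in Z(W)
\end{equation}
whenever $|W|=r$. If in addition
\begin{equation}\label{eq:extra}
u^j\cdot u^1>0,\quad u^j\cdot u^0\le\gamma\,u^j\cdot u^1\qquad(2\le j\le r),
\end{equation}
then the instance can be chosen so that \eqref{eq:bad} holds whenever $1\le|W|\le r$.
\end{lemma}
\begin{proof}
Choose $\gamma'\in(\gamma,1)$ with $\beta\gamma'<1$, and put
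\[
z^*=\frac{\gamma'}{1+\gamma}(u^0+u^1),\qquad Z=\{u^0,\dots,u^r,z^*\}.
\]
Then $u^0\cdot z^*=u^1\cdot z^*=\gamma'$, and $u^j\cdot z^*\le2\gamma\gamma'/(1+\gamma)<\gamma'$ for $j\ge2$. So $L_U(z^*)=\gamma'$, while $L_U(u^i)=1$. Hence
\begin{equation}\label{eq:s1}
L_U(z)>\beta L_U(z^*)>0\qquad\text{for all }z\in Z\setminus\{z^*\}.
\end{equation}
Since $v(U)\le L_U(z^*)$, it suffices to prove, for each $W$ in question, that
\begin{equation}\label{eq:s2}
L_W(z^*)>\min_{z\in Z\setminus\{z^*\}}L_W(z).
\end{equation}

Suppose first that $W$ contains $u^0$ or $u^1$, as it must when $|W|=r$. Take any $u^i\notin W$. Then $L_W(z^*)=\gamma'>\gamma\ge L_W(u^i)$.

Suppose next that $W$ contains neither and that \eqref{eq:extra} holds. For every $u^j\in W$,
\[
u^j\cdot z^*>\frac{\gamma\,u^j\cdot u^0+\gamma\,u^j\cdot u^1}{1+\gamma}\ge u^j\cdot u^0 .
\]
Hence $L_W(z^*)>L_W(u^0)$.

Finally, \eqref{eq:s1} and \eqref{eq:s2} are finitely many strict inequalities. With $U$ fixed, they survive when the points of $Z$ are moved to nearby nonnegative rational points and multiplied by a common denominator. By Section II-A, the resulting set comes from a dataset and deterministic classifiers.
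\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
For arbitrary hypothesis spaces,
\begin{enumerate}
\item $\rho(d,r)=\infty$ for $1\le r<d$;
\item $\rho(d,d)=\sqrt d$ for every $d\ge2$;
\item $\rho(2,r)=1/\cos(\pi/(2r))$ for every $r\ge2$.
\end{enumerate}
All three values are unchanged if sub-problems with fewer than $r$ matrices are also admitted in \eqref{eq:rho}. Part 1 holds even for convex fronts. In parts 2 and 3, the factor is guaranteed by every solution of a single sub-problem that depends only on $U$.
\end{theorem}
\begin{proof}
\emph{Part 1.} Let $U=\{e_1,\dots,e_d\}$, and let $N$ be a positive integer. Let $Z$ be either $\{Ne_1,\dots,Ne_d,\one\}$ or its convex hull, which is obtained by randomization. Then $0<v(U)\le1$. Every proper subset $W$ has $v(W)=0$. A point $z\in Z(W)$ thus has a zero coordinate, so it is a convex combination of the vectors $Ne_l$ alone. Hence $L_U(z)\ge N/d$, and $N$ is arbitrary.

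\emph{Part 2.} The upper bound follows from Lemma \ref{lem:sqrt} and \eqref{eq:cover}. For the lower bound, apply Lemma \ref{lem:lower} to
\[
u^0=e_1,\qquad u^1=\one/\sqrt d,\qquad u^j=e_j\quad(2\le j\le d).
\]
Here $\gamma=1/\sqrt d$. Condition \eqref{eq:extra} holds because $u^j\cdot u^0=0<u^j\cdot u^1$ for $j\ge2$.

\emph{Part 3.} The upper bound follows from part 2 of Lemma \ref{lem:covers}, with \eqref{eq:cover} and \eqref{eq:mu2}. For the lower bound, put $\theta=\pi/(2r)$ and apply Lemma \ref{lem:lower} to $u^j=(\cos j\theta,\sin j\theta)$ for $0\le j\le r$. Here $\gamma=\cos\theta$. For $2\le j\le r$ we have $\cos((j-1)\theta)>0$ and
\[
\gamma\cos((j-1)\theta)-\cos j\theta=\sin\theta\,\sin((j-1)\theta)\ge0,
\]
which is \eqref{eq:extra}.
\end{proof}

The same lemmas control all the remaining cases.

\begin{theorem}\label{thm:general}
For all $r\ge d\ge2$,
\[
\frac1{\mu(d,r)}\le\rho(d,r)\le\min\Big\{\sqrt d,\ \frac1{\mu(d,r)^2}\Big\}.
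\]
Moreover, $\rho(d,r')\le1/\mu(d,r)$ whenever $r'\ge A\,dr\log(2r)$.
\end{theorem}
\begin{proof}
For the lower bound, take vectors attaining $\mu(d,r)$, label a closest pair $u^0,u^1$, and apply Lemma \ref{lem:lower}. The upper bounds follow from \eqref{eq:cover}, Lemma \ref{lem:sqrt}, and parts 1 and 3 of Lemma \ref{lem:covers}.
\end{proof}

In particular $\rho(d,r)>1$, so without convexity no fixed size of sub-problem is always exact. Theorem \ref{thm:general} and the vectors in part 2 of Theorem \ref{thm:main} also give $\mu(d,d)=1/\sqrt d$. Thus the lower bound $1/\mu(d,r)$ is the exact value both when $r=d$ and when $d=2$.

Standard estimates for codes make the bounds explicit. The exponent in part 2 below is the one already known for covers (Section II-C).

\begin{corollary}\label{cor:rates}
Let $d\ge2$.
\begin{enumerate}
\item If $a\ge1$ and $d\le r\le d^a$, then
\[
\frac{\sqrt d}{8a}\le\rho(d,r)\le\sqrt d .
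\]
\item If $r\ge16^{d-1}$, then
\[
\tfrac18\,r^{-2/(d-1)}\le\rho(d,r)-1\le768\,r^{-2/(d-1)} .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Write $\mu=\mu(d,r)$.

\emph{Part 1.} Since $\rho\ge1$, we may assume $\sqrt d>8a$. By Bertrand's postulate there is a prime $q$ with $\sqrt d/2<q\le\sqrt d$. Then $q>d^{1/4}$, and $t=\lfloor4a\rfloor<q$. We use the Reed--Solomon construction. There are $q^{t+1}>d^a\ge r$ polynomials of degree at most $t$ over $\mathbb F_q$. Their graphs are $q$-element subsets of a set of size $q^2\le d$, and any two share at most $t$ points. Their normalized indicator vectors show that $\mu\le t/q\le8a/\sqrt d$. Now apply Theorem \ref{thm:general}.

\emph{Part 2.} The number $\Delta=\sqrt{2(1-\mu)}\le\sqrt2$ is the largest possible minimum distance among $r+1$ nonnegative unit vectors. Open balls of radius $\Delta/2$ around such vectors are disjoint and lie in a spherical shell. Comparing volumes,
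\[
r\big(\tfrac\Delta2\big)^d\le\big(1+\tfrac\Delta2\big)^d-\big(1-\tfrac\Delta2\big)^d\le d\,2^{d-1}\Delta .
\]
So $r\le2d(4/\Delta)^{d-1}\le(16/\Delta)^{d-1}$, and hence $\Delta\le16r^{-1/(d-1)}\le1$.

If $0<\delta<\frac12r^{-1/(d-1)}$, then $r$ balls of radius $\delta$ have too little volume to cover the nonnegative part of the unit ball in $\R^{d-1}$. We can therefore choose $r+1$ points of that set, one at a time, with mutual distances at least $\delta$. The map $x\mapsto(x,\sqrt{1-\|x\|^2})$ sends them to nonnegative unit vectors without reducing distances. Hence $\Delta\ge\frac12r^{-1/(d-1)}$.

Finally, $\Delta\le1$ gives $\mu\ge1/2$, so Theorem \ref{thm:general} yields
\[
\tfrac12\Delta^2=1-\mu\le\rho(d,r)-1\le6(1-\mu)=3\Delta^2 .
\]
Inserting the two bounds on $\Delta$ completes the proof.
\end{proof}

Algorithm \ref{alg} summarizes the resulting framework. It is exact for convex fronts. Otherwise it solves one sub-problem and has the optimal factor of Theorem \ref{thm:main}. By \eqref{eq:cover}, the value $v(W)$ of that sub-problem also certifies the quality of the output.

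\begin{algorithm}[h]
\caption{Minimax classification from small sub-problems}
\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $S$, $\mathcal H$, $U\subset\R^d_+$, and a size $r\ge2$ if $d=2$
\IF{the Pareto front is known to be convex}
\STATE find $z_W$ for all $W\subseteq U$ with $1\le|W|\le d$
\STATE let $z$ be one of them with the smallest $L_U$
\ELSE
\IF{$d=2$}
\STATE select $W$ by the sweep in Lemma \ref{lem:covers}, part 2
\ELSE
\STATE maximize the concave function $\sum_l\log s_l$ of Lemma \ref{lem:sqrt}
\STATE keeping $s$ fixed, reduce the support $W$ to size $\le d$
\ENDIF
\STATE find any $z\in Z(W)$
\ENDIF
\STATE {\bfseries Return:} a classifier with error vector $z$
\end{algorithmic}
\end{algorithm}

\section{Examples}
Our claims concern the worst case, so we illustrate them by exact calculations.

\subsection{Two Classes}
Table \ref{tab:example} is a rounded version of the instance in Lemma \ref{lem:lower} for $d=r=2$. No cost matrix dominates another, and no classifier dominates another.

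\begin{table}[h]
\caption{Total costs of four classifiers under three cost matrices}
\label{tab:example}
\centering
\begin{tabular}{lcrrrr}
\toprule
 & Errors & $(10,0)$ & $(7,7)$ & $(0,10)$ & Largest\\
\midrule
$h_0$ & $(100,0)$ & 1000 & 700 & 0 & 1000\\
$h_1$ & $(71,71)$ & 710 & 994 & 710 & 994\\
$h_2$ & $(0,100)$ & 0 & 700 & 1000 & 1000\\
$h^*$ & $(72,31)$ & 720 & 721 & 310 & \textbf{721}\\
\bottomrule
\end{tabular}
\end{table}

The minimax classifier is $h^*$, but it is optimal for no single matrix and for no pair. Applied to these four classifiers, the framework of \cite{WangTang} returns $h_1$ and loses a factor $994/721\approx1.379$. By Theorem \ref{thm:main}, its loss can approach $\sqrt2$ and never exceeds it. With three, five and twelve matrices per sub-problem, the exact worst-case factors are about $1.155$, $1.051$ and $1.009$.

\subsection{Many Classes}
Take $K=10$ and general costs, so that $d=90$. Table \ref{tab:compare} compares our guarantee with those obtained from earlier covers through \eqref{eq:cover}. The last row is optimal in two senses: $89$ matrices give no finite factor, and $90$ matrices give no smaller one.

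\begin{table}[h]
\caption{Guarantees for arbitrary hypothesis spaces, with $d=90$}
\label{tab:compare}
\centering
\begin{tabular}{lll}
\toprule
Selection & Matrices & Factor\\
\midrule
Nanongkai et al.\ \cite{Nanongkai} & $d=90$ & $d=90$\\
Barvinok \cite{Barvinok} & $4d=360$ & $3\sqrt d\approx28.5$\\
John \cite{John} & $d(d+1)/2=4095$ & $\sqrt d\approx9.5$\\
Theorem \ref{thm:main} & $d=90$ & $\sqrt d\approx9.5$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions and Discussions}
The number two in the theorem of Wang and Tang is the number of error types. With $d$ types, sub-problems need $d$ cost matrices to give any guarantee. At that size they are exact for convex fronts, and their worst-case factor for arbitrary hypothesis spaces is exactly $\sqrt d$. For two classes we found the exact factor for every size. In general, the factor is governed by spherical codes in the nonnegative orthant.

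For $d\ge3$ and $r>d$ we have bounds but no exact formula, and we do not know whether $\rho(d,r)=1/\mu(d,r)$ always holds. As in \cite{WangTang}, we have also treated the solver for a sub-problem as given. If it is accurate only within a factor $\eta$, the argument in \eqref{eq:cover} gives the factor $\eta\alpha$ for an $\alpha$-cover. Designing such solvers for particular hypothesis spaces remains a separate problem.

\end{document}
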